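# CLASSIFICATION FROM POOLED CLEAN AND NOISY INPUTS: A SHARP THEORY OF DATA AUGMENTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training sets often mix precisely measured examples with corrupted ones and keep no record of which is which. Training on such a pool is known to be consistent when the clean fraction tends to one. This paper determines how small the clean part can be. An adversary may choose the corrupted examples, labels included. We require only that one feature, bounded on clean data, afterwards receives independent additive noise. For every Gaussian scale mixture we give an explicit critical size $\tilde n^*$. With a minority of $\tilde n$ clean examples, the minimax excess risk is $\min\{1,\tilde n^*/\tilde n\}$ up to logarithmic factors. The upper bound holds for every VC class and is attained by an augmentation method. The lower bound holds already for linear classifiers. In a pool of size $N$, the critical size is $N^{1/2+o(1)}$ for Gaussian noise, an explicit power between $N^{1/2}$ and $N$ for Cauchy noise, and of order $N$ for Laplace noise. A vanishing clean fraction suffices exactly when a logarithmic integral of the noise characteristic function diverges.

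## 1 INTRODUCTION

Classifiers are often trained on records gathered from many instruments and sites. Some of these records are accurate and others are mismeasured, while the classifier is meant for accurate inputs. Anonymous (n.d.) bounds the resulting bias for Lipschitz classifiers by the average noise level, and proposes to merge the noisy sample with precisely measured data before training. The method applies to any learner and never uses the origin of an example. At a fixed noise level, however, its guarantee requires almost the entire pool to be clean.

This raises a basic question. How much of an unmarked pool must be clean, and how does the answer depend on the noise? We allow the corrupted examples to be unrelated to the target distribution, and show that a very small clean part can still be enough. Noise pushes some corrupted examples outside the range of the clean data. If the noise is sufficiently smooth, those examples can be used to cancel the corrupted examples that remain inside the range.

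### 1.1 RELATED WORK

Classification with a known noise law is usually treated by deconvolution (Loustau and Marteau 2015), where smoother noise makes the problem harder (Fan 1991). Hesse (1995) and Lepski and Willer (2019) estimate a density when only a known proportion of the observations is noisy. Daras, Cherapanamjeri, and Daskalakis (2025) combine observations with known, unequal noise levels. In these works the noisy observations are perturbed draws from the target distribution.

When corrupted examples are completely arbitrary, the error cannot fall below the order of their proportion (Kearns and Li 1993). With a corrupted majority, one must output a list of hypotheses or use verified examples (Charikar, Steinhardt, and Valiant 2017). The closest models to ours add noise after the adversary acts (Kotekal and Gao 2025; Kalavasis et al. 2026; Wang, Chai, and Gao 2026). They concern a location parameter, with the same noise on inliers and outliers. Compton and Valiant (2024) estimate a common mean when a few unidentified observations have small variance. To our knowledge, no earlier result gives the required number of unmarked clean examples for distribution-free classification.

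Several of our tools are classical. Removing a background by signed weights is the idea of sideband subtraction in physics (see Pivk and Le Diberder 2005). Polynomial extrapolation is analyzed by Demanet and Townsend (2019), and the duality between stability and linear estimation by Donoho (1994). Our harmonic-measure estimate follows the method of Beurling's gap theorem, and we discretize zeros as in the theory of multipliers (Koosis 1988, 1992). The zero-free interval in our lower bound is an analogue of the Mhaskar–Rakhmanov–Saff interval (Saff and Totik 1997).

### 1.2 OUR CONTRIBUTIONS

- **A General Correction Method.** We replace each out-of-range example by a weighted synthetic example. The method does not need the clean fraction, and it can precede any agnostic learner (Theorem 1).
- **A Sharp Law for Each Noise Model.** One formula gives the minimax excess risk, up to logarithmic factors, for every Gaussian scale mixture (Theorem 2 and Corollary 1).
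- **An Exact Dichotomy.** Either a vanishing clean fraction suffices, or the fraction must tend to one. A logarithmic integral decides between these cases (Corollary 2).
- **A Square-Root Law for Gaussian Noise.** An explicit rule with no tuning parameters succeeds with $N^{1/2+\varepsilon}$ clean examples. The exponent is optimal even without an adversary (Propositions 1 and 2).

Section 2 sets out the model, Section 3 states the main results, and Section 4 evaluates them for common noise laws. Proofs are in the appendices.

## 2 CLASSIFICATION FRAMEWORK

Write an input as $X=(U,Z)\in\mathbb R\times\mathcal Z$, where $\mathcal Z$ may be infinite-dimensional, and let $Y\in\{-1,+1\}$ be its label. The clean distribution $P$ of $(X,Y)$ is arbitrary, except that $U\in I\triangleq[-r,r]$ almost surely.

Let $\mathcal F$ be a class of classifiers with losses $\ell_f(x,y)\in[0,1]$, and put $R_\ell(f)=\mathbb E_P\,\ell_f(X,Y)$. For the 0-1 loss we write $R(f)$. We assume the usual measurability of suprema and existence of empirical minimizers. With independent random signs $\epsilon_i$, suppose that

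$$\mathcal R_N\triangleq\sup_{(x_i,y_i)_{i\le N}}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1N\sum_{i=1}^N\epsilon_i\ell_f(x_i,y_i)\Big|\le C_0\sqrt{d/N}\tag{1}$$

for an integer $1\le d\le N/8$. Condition (1) holds for the 0-1 loss on a class of VC dimension $d$. It also holds for bounded Lipschitz surrogate losses when the score functions satisfy the corresponding bound (Boucheron, Bousquet, and Lugosi 2005).

Fix a probability density $\mu$ on $\mathbb R$. A *pool* of size $N$ is generated as follows.

1. Each index is independently clean with probability $\alpha\in(0,1)$. Clean examples are independent draws from $P$. Their expected number is $\tilde n=\alpha N$.
2. After seeing these, an adversary chooses a triple $(a_i,z_i,y_i)$ for every other index.
3. That example is recorded as $(a_i+e_i,z_i,y_i)$, where the $e_i\sim\mu$ are fresh independent draws.

The learner receives the examples $(U_i^*,Z_i,Y_i)$ but is not told which are clean. For instance, $\mu=\mathcal N(0,\sigma^2)$ covers additive Gaussian errors with unknown means and covariances $\Sigma_i\succeq\mathrm{diag}(\sigma^2,0,\dots,0)$. These may depend on the input and label, and the noisy examples may also be mislabeled.

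Some restriction on $P$ is necessary. If $P$ could itself result from adding $\mu$-noise and $\alpha\le1/2$, the adversary could insert a copy of $P$ with reversed labels.

Write $\hat\mu(t)=\int e^{itx}\mu(x)\,dx$, and for $t\ge0$ define

$$\omega(t)=-\log\sup_{|t'|\ge t}|\hat\mu(t')|,\qquad L=\tfrac12\log(N/d)\ge1,\qquad\omega_L=\min\{\omega,L\}.$$

We extend $\omega$ and $\omega_L$ to even functions. Let $S=1/\sin\Theta$, with $\Theta$ uniform on $(0,\pi/2)$. The *critical size* is

$$\boxed{\ \tilde n^*\triangleq Ne^{-\Lambda},\qquad\Lambda=\Lambda_r\triangleq\sup_{b\ge0}\big\{\mathbb E\,\omega_L(bS)-rb\big\}\in[0,L].\ }\tag{2}$$

To interpret (2), note that the adversary can imitate a signal of amplitude $e^{-\omega(t)}$ at frequency $t$, while sampling error hides amplitude $e^{-L}$. We will show that $e^{-\Lambda}$ is essentially the largest mass of a signal on $I$ that is concealed in one of these two ways at every frequency.

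We call $\mu$ a *Gaussian scale mixture* if $\hat\mu(t)=\mathbb E\,e^{-\sigma^2t^2/2}$ for a random $\sigma>0$. In this case $\omega=-\log\hat\mu$. The family includes the Gaussian, Student, logistic, Laplace, and symmetric stable laws.

## 3 CLASSIFICATION WITH NOISY INPUTS

We seek weights under which every corrupted example nearly cancels in expectation, wherever the adversary places it.

**Definition 1.** *Let $K\ge1$. A measurable function $w:I\times I^c\to[-K,K]$ is a $(K,\beta)$-corrector if*

$$\sup_{a\in\mathbb R}\int_I\Big|\mu(x-a)+\frac1{2r}\int_{I^c}w(x,u)\mu(u-a)\,du\Big|\,dx\le\beta.\tag{3}$$

Let $v_B$ be the de la Vallée Poussin kernel. Its Fourier transform is $1$ on $[-B,B]$, is $0$ outside $[-2B,2B]$, and is linear in between. Define

$$\eta=\min_{B\ge1/r}\big\{4rBe^{-\Lambda}+\|\mu-\mu*v_B\|_1\big\}.\tag{4}$$

For fixed $\mu$ and $r$, we have $\eta\to0$ whenever $\Lambda\to\infty$, because $v_B$ is an approximate identity.

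**Lemma 1.** *Every noise density admits an $(e^L\eta,\eta)$-corrector. For Gaussian scale mixtures, $\eta\le CLe^{-\Lambda}$ with an absolute constant $C$.*

The proof is in Appendix B.1. Condition (3) is a convex constraint that does not involve the data, so a corrector can be chosen in advance.

---
**Algorithm 1** Augmentation by Cancellation

1. **Input:** the pool and a corrector $w$.
2. **In-Range Examples:** if $U_i^*\in I$, set $\tilde X_i=(U_i^*,Z_i)$ and $W_i=1$.
3. **Synthetic Examples:** otherwise draw $\tilde U_i$ uniformly from $I$, and set $\tilde X_i=(\tilde U_i,Z_i)$ and $W_i=w(\tilde U_i,U_i^*)$.
4. **Output:** $\hat f\in\arg\min_{f\in\mathcal F}\sum_iW_i\,\ell_f(\tilde X_i,Y_i)$.
---

**Theorem 1.** *Run Algorithm 1 with a $(K,\beta)$-corrector.*

*(a) For every $P$, $\alpha$, and adversary,*

$$\mathbb E R_\ell(\hat f)-\inf_{f\in\mathcal F}R_\ell(f)\le\frac{8K\mathcal R_N+2\beta}{\alpha}.\tag{5}$$

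*For the corrector of Lemma 1, this is at most $(8C_0+2)\eta/\alpha$. For Gaussian scale mixtures it is at most $CL\,\tilde n^*/\tilde n$, where $C$ depends only on $C_0$.*

*(b) Suppose that the adversary draws its triples independently from one distribution. Reverse each label with probability $(1-W_i/K)/2$ and discard the weights. The result is an ordinary i.i.d. sample, and its 0-1 risk $\tilde R$ satisfies, for all classifiers $f,f'$,*

$$R(f)-R(f')\le\frac{K\{\tilde R(f)-\tilde R(f')\}+\beta}{\alpha}.$$

Theorem 1 is proved in Appendix B.2. Part (b) transfers any agnostic learning guarantee to the pool. Trusted inputs with errors of norm at most $\delta$ are also covered: apply the theorem to their law, with $r+\delta$ in place of $r$. For losses that are Lipschitz in the input, this adds $O(\delta)$ to the excess risk.

We next show that no method does substantially better. Define

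$$\mathcal E_N(\mathcal F,\alpha)=\inf_{\hat f}\ \sup_{P,\ \text{adversary}}\Big\{\mathbb E R(\hat f)-\inf_{f\in\mathcal F}R(f)\Big\}.$$

The rule $\hat f$ may know $\alpha$, $\mu$, and $r$, and may return a classifier outside $\mathcal F$. We say that $\mathcal F$ *shatters $d$ segments* if there are $z_1,\dots,z_d$ such that every assignment of one label to each segment $I\times\{z_j\}$ is realized in $\mathcal F$. Linear classifiers with an intercept on $\mathbb R^p$ shatter $p$ segments and satisfy (1) with $d=p$.

**Theorem 2.** *Let $\mu$ be a Gaussian scale mixture, let $\mathcal F$ shatter $d$ segments, and put $A=2+\Lambda_{r/2}\le3L$. There is $c>0$, depending only on $\mu$ and $r$, such that*

$$\mathcal E_N(\mathcal F,\alpha)\ge cA^{-19}\min\big\{1,(1-\alpha)\tilde n^*/\tilde n\big\}.\tag{6}$$

*Moreover, there is a class $\mathcal F'$ of $2^d$ classifiers, which may depend on $N$, such that*

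$$\mathcal E_N(\mathcal F',\alpha)\ge\tfrac14\min\big\{1,cA^{-11}(1-\alpha)\tilde n^*/\tilde n\big\}.\tag{7}$$

The proof is in Appendix B.3. Together, the two theorems determine the minimax rate.

**Corollary 1.** *Under the assumptions of Theorem 2, suppose that (1) holds for the 0-1 loss and that $\alpha\le1/2$. Then*

$$cL^{-19}\min\{1,\tilde n^*/\tilde n\}\le\mathcal E_N(\mathcal F,\alpha)\le CL\min\{1,\tilde n^*/\tilde n\}.$$

The logarithmic factors do not affect the following criterion, proved in Appendix B.4.

**Corollary 2.** *Let $\mu$ be a Gaussian scale mixture, and let $\mathcal F$ be a fixed VC class that shatters a segment. If*

$$\int_1^\infty\frac{\log(1/\hat\mu(t))}{t^2}\,dt=\infty,\tag{8}$$

*then $\mathcal E_N(\mathcal F,\alpha)\to0$ for every fixed $\alpha$, and also along some sequence $\alpha_N\to0$. If the integral is finite, then $\mathcal E_N(\mathcal F,\alpha)\ge c(1-\alpha)$ for all $\alpha$ and all $N\ge8$.*

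In our model, the requirement $\alpha\to1$ arising from the bound of Anonymous (n.d.) is therefore necessary exactly when (8) fails.

## 4 EXAMPLES

### 4.1 COMMON NOISE MODELS

Table 1 evaluates (2), with the calculations given in Appendix C. The ordering is the reverse of that in deconvolution, since smoother noise is easier to remove.

**Table 1:** Critical number of clean examples as $N\to\infty$, with $r$, $d$, and $\mu$ fixed.

| Noise | Growth of $\omega(t)$ | $\tilde n^*$ |
|---|---|---|
| Gaussian | $\sigma^2t^2/2$ | $(1+o(1))\sqrt{Nd}\,\exp\{(r/\sigma)\sqrt{\log(N/d)}\}$ |
| Stable, index $k\in(1,2)$ | $t^k$ | $N^{1/2+o(1)}$ |
| Cauchy, Student, logistic | $(\sigma+o(1))t$ | $N^{(2/\pi)\arctan\exp(\pi r/(2\sigma))+o(1)}$ |
| Stable, index $k<1$ | $t^k$ | order $N$ |
| Laplace | $2\log t+O(1)$ | order $N$ |

### 4.2 GAUSSIAN NOISE

For Gaussian noise, the exponent $1/2$ is attainable without knowing $r$ or $\sigma$. Let $\mathsf P_j$ be the Legendre polynomials, and set $r_N=(\log N)^{1/4}$ and $M=\lceil5\log N/\log\log N\rceil$. Define

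$$w(x,u)=-\mathbb 1_{\{r_N<u\le3r_N\}}\sum_{j=0}^{M-1}(2j+1)\,\mathsf P_j\Big(\frac x{r_N}-2\Big)\mathsf P_j\Big(\frac u{r_N}-2\Big).\tag{9}$$

**Proposition 1.** *Run Algorithm 1 on the interval $[-r_N,r_N]$ with the weights (9). For every fixed $r$ and $\mu=\mathcal N(0,\sigma^2)$, its expected excess risk is at most $N^{o(1)}\sqrt{Nd}/\tilde n$.*

The same exponent is necessary in the ordinary additive model when the noise level is unrestricted.

**Proposition 2.** *Fix $\varepsilon\in(0,1/2)$ and let $\tilde n\le N^{1/2-\varepsilon}$. Suppose that each corrupted example is a correctly labeled draw from $P$ with $\mathcal N(0,N^{2\varepsilon})$ noise added to its input. There are two fixed distributions on $[-1,1]\times\{-1,+1\}$, each with Bayes risk zero, on which every rule has average risk at least $1/2-o(1)$.*

Both propositions are proved in Appendix B.5.

## 5 DISCUSSION

We have determined, up to logarithmic factors, how many unmarked clean examples a pool needs under any Gaussian scale mixture. The correction tolerates arbitrary errors in both the inputs and the labels of the corrupted examples.

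The results are theoretical and have several limits. The method uses out-of-range values, so the data must not be clipped. The Gaussian critical size is close to $\sqrt{Nd}$ on a logarithmic scale only when $\log(N/d)$ is large relative to $(r/\sigma)^2$, and Theorem 2 shows that this cost is unavoidable. The optimal corrector comes from duality, whereas the explicit one in (9) loses a factor $N^{o(1)}$. We have not treated Berkson errors, or the improvement possible when several features are both bounded and noisy.

## REFERENCES

Anonymous (n.d.). Mitigating input noise in binary classification: A unified framework with data augmentation. Manuscript under double-blind review.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375.

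Charikar, M., Steinhardt, J., and Valiant, G. (2017). Learning from untrusted data. In *STOC*.

Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. In *STOC*.

Daras, G., Cherapanamjeri, Y., and Daskalakis, C. (2025). How much is a noisy image worth? Data scaling laws for ambient diffusion. In *ICLR*.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 19:297–331.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics*, 22:238–270.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics*, 19:1257–1272.

Hesse, C. H. (1995). Deconvolving a density from partially contaminated observations. *Journal of Multivariate Analysis*, 55:246–260.

Kalavasis, A., Kothari, P. K., Li, S., and Zampetakis, M. (2026). Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157.

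Katznelson, Y. (2004). *An Introduction to Harmonic Analysis*. Cambridge University Press.

Kearns, M. and Li, M. (1993). Learning in the presence of malicious errors. *SIAM Journal on Computing*, 22:807–837.

Koosis, P. (1988, 1992). *The Logarithmic Integral*, volumes I and II. Cambridge University Press.

Kotekal, S. and Gao, C. (2025). Optimal estimation of the null distribution in large-scale inference. *IEEE Transactions on Information Theory*.

Lepski, O. V. and Willer, T. (2019). Oracle inequalities and adaptive estimation in the convolution structure density model. *The Annals of Statistics*, 47:233–287.

Loustau, S. and Marteau, C. (2015). Minimax fast rates for discriminant analysis with errors in variables. *Bernoulli*, 21:176–208.

Pivk, M. and Le Diberder, F. R. (2005). sPlot: A statistical tool to unfold data distributions. *Nuclear Instruments and Methods in Physics Research A*, 555:356–369.

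Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, Q., Chai, S., and Gao, C. (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.

## APPENDICES: TECHNICAL DETAILS

## A NOTATION AND STANDARD FACTS

Let $\xi$ be a standard Cauchy variable. We may take $S=\sqrt{1+\xi^2}$. For $t\ge1$,

$$\frac2{\pi t}\le\mathbb P(S\ge t)=\frac2\pi\arcsin\frac1t\le\frac1t.\tag{A.1}$$

We use the following facts (Boas 1954; Katznelson 2004; Tsybakov 2009).

**(F1) Poisson inequality.** If an entire function $\Phi$ is bounded on the upper half-plane, then $\log|\Phi(x+iy)|\le\mathbb E\log|\Phi(x+y\xi)|$ for $y>0$. The same holds, after rotation, for other half-planes.

**(F2) Phragmén–Lindelöf and Paley–Wiener.** An entire function $F$ of exponential type at most $r$ that is bounded on $\mathbb R$ satisfies $|F(z)|\le e^{r|\operatorname{Im}z|}\sup_{\mathbb R}|F|$. If also $F\in L^2(\mathbb R)$, then $F=\hat g$ for some $g\in L^2$ supported in $I$.

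**(F3)** By Cauchy–Schwarz and Plancherel, $\|g\|_1^2\le\pi\int(1+x^2)|g|^2dx=\frac12(\|\hat g\|_2^2+\|\hat g'\|_2^2)$.

**(F4) Wiener's lemma.** If $\hat\mu$ has no real zeros, then $\hat v_1/\hat\mu$ is the Fourier transform of an integrable function.

**(F5)** The total variation distance between the $N$-fold products of densities $p_1,p_2$ is at most $\{N\int(\sqrt{p_1}-\sqrt{p_2})^2\}^{1/2}$. For the pair $\frac12\{p(u)\pm ys(u)\}$ on $\mathbb R\times\{-1,+1\}$, the integral is at most $2\int s^2/p$.

## B PROOFS OF THEORETICAL RESULTS

### B.1 PROOF OF LEMMA 1

**Step 1: A bound for entire functions.**

**Lemma B.1.** *Let $F$ be entire of exponential type at most $r$. Suppose that $|F(-t)|=|F(t)|\le e^{-\omega_L(t)}$ on $\mathbb R$. Then $|F(t)|\le e^{-\Lambda}$ on $\mathbb R$.*

*Proof.* Write $F(z)F(-z)=E(z^2)$ with $E$ entire. Fix $t\in\mathbb R$ and $b>0$, and set

$$\Phi(\zeta)=e^{-2r\zeta}E(t^2+b^2-\zeta^2).$$

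If $z^2=t^2+b^2-\zeta^2$, then

$$2(\operatorname{Im}z)^2=|z^2|-\operatorname{Re}z^2\le|\zeta|^2+\operatorname{Re}\zeta^2=2(\operatorname{Re}\zeta)^2.$$

Hence $\Phi$ is bounded on the right half-plane, by (F2). Applying (F1) at $\zeta=b$ and using the monotonicity of $\omega_L$ gives

$$\log|F(t)|-rb\le\mathbb E\log\big|F\big(\sqrt{t^2+b^2S^2}\big)\big|\le-\mathbb E\,\omega_L(bS).$$

The resulting bound is trivial for $b=0$. Optimize over $b$. ∎

**Step 2: Construction of the corrector.**

Let $B$ attain the minimum in (4). Take a real $q\in L^1(\mathbb R)$, put $g=q*\mu$, and suppose that

$$\max\{\|q\|_1,\ e^L\|g\mathbb 1_{I^c}\|_1\}\le1.\tag{B.1}$$

The transform of $g\mathbb 1_I$ is bounded by $e^{-\omega}+e^{-L}\le2e^{-\omega_L}$, and therefore by $2e^{-\Lambda}$ according to Lemma B.1. Thus $|\hat g|\le2e^{-\Lambda}+e^{-L}\le3e^{-\Lambda}$. Since $\int\hat v_B=3B$, Fourier inversion yields

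$$|g*v_B(x)|\le\eta_0\triangleq\frac{9B}{2\pi}e^{-\Lambda}\qquad\text{for every }x.$$

Equip $L^1(\mathbb R)\times L^1(I^c)$ with the norm in (B.1). For fixed $x$, the functional $(q,g\mathbb 1_{I^c})\mapsto g*v_B(x)$ has norm at most $\eta_0$ on the subspace where it is defined. By Hahn–Banach, it is represented by bounded functions $(j_x,k_x)$ with $\|j_x\|_\infty+e^{-L}\|k_x\|_\infty\le\eta_0$. As $q$ is arbitrary,

$$\Big|\mu*v_B(x-a)-\int_{I^c}k_x(u)\mu(u-a)\,du\Big|\le\eta_0\tag{B.2}$$

for almost every $a$. Both terms are continuous in $a$, so (B.2) holds for every $a$.

The function $\mu*v_B$ is uniformly continuous, and $\eta_0<2Be^{-\Lambda}$. We may therefore take $x\mapsto k_x$ piecewise constant on a finite partition of $I$, with $2Be^{-\Lambda}$ on the right of (B.2). Then $w(x,u)=-2rk_x(u)$ is measurable and $|w|\le e^L\eta$. Also $e^L\eta\ge4e^{L-\Lambda}\ge1$. Integrating (B.2) over $I$ and replacing $\mu*v_B$ by $\mu$ proves (3) with $\beta=\eta$.

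**Step 3: Gaussian scale mixtures.**

Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. We claim that

$$\|\phi_\sigma-\phi_\sigma*v_B\|_1\le Ce^{-\sigma^2B^2/8}.$$

By scaling, take $B=1$. For $\sigma\le1$, the left side is at most $1+\|v_1\|_1$. For $\sigma\ge1$, the transform of the difference vanishes on $[-1,1]$. Elsewhere, it and its derivative are bounded by $(2+\sigma^2|t|)e^{-\sigma^2t^2/2}\le Ce^{-\sigma^2/8}e^{-t^2/8}$. The claim follows from (F3).

Averaging over $\sigma$ gives $\|\mu-\mu*v_B\|_1\le Ce^{-\omega(B/2)}$. By (A.1),

$$\mathbb E\,\omega_L(bS)\le\omega(L/r)+L\,\mathbb P(bS>L/r)\le\omega(L/r)+rb,$$

so $\Lambda\le\omega(L/r)$. Taking $B=2L/r$ in (4) gives $\eta\le(8L+C)e^{-\Lambda}$. ∎

### B.2 PROOF OF THEOREM 1

**Part (a).** Split $T(f)=N^{-1}\sum_iW_i\ell_f(\tilde X_i,Y_i)$ into its clean and corrupted parts.

The clean part has mean $\alpha R_\ell(f)$. By symmetrization and the contraction principle, its expected uniform deviation from that mean is at most $2\mathcal R_N$.

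Now condition on the clean examples and the adversary's choices. The corrupted summands are independent. The one arising from $(a,z,y)$ has mean

$$\int_I\ell_f((x,z),y)\Big\{\mu(x-a)+\frac1{2r}\int_{I^c}w(x,u)\mu(u-a)\,du\Big\}dx,$$

which is at most $\beta$ in absolute value. Since $|W_i|\le K$, symmetrization and contraction bound the expected uniform deviation of the corrupted part by $2K\mathcal R_N$. Hence

$$\mathbb E\sup_f|T(f)-\alpha R_\ell(f)|\le4K\mathcal R_N+\beta.$$

The excess risk of a minimizer of $T$ is at most $2/\alpha$ times this supremum, which proves (5). The other bounds follow from Lemma 1 and $\mathcal R_N\le C_0e^{-L}$.

**Part (b).** Identify a classifier with its $\pm1$-valued predictions. The same calculation gives

$$K\{1-2\tilde R(f)\}=\mathbb E\{W_1Y_1f(\tilde X_1)\}=\alpha\{1-2R(f)\}+\Delta_f,\qquad|\Delta_f|\le\beta.$$

Subtract these identities for $f$ and $f'$. ∎

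### B.3 PROOF OF THEOREM 2

Throughout this proof, $c$ and $C$ denote positive constants depending only on $\mu$ and $r$. Rescaling the first feature leaves $\Lambda$ and $A$ unchanged, so we assume that $\omega(2)\le1$.

**Part 1: A signal that the adversary can hide.**

**Lemma B.2.** *There are real integrable functions $g,q,s$, with $g$ supported in $I$ and $g=q*\mu+s$, such that*

$$\|q\|_1\le1,\qquad\int(1+u^2)s^2\,du\le e^{-2L},\qquad\int g\ge cA^{-11}e^{-\Lambda},\qquad\|g\|_1\le CA^8\int g.$$

We prove the lemma by constructing an entire function that nearly attains the bound in Lemma B.1.

**Step 1: Regularity of $\omega_L$.**

The function $v\mapsto\hat\mu(\sqrt v)$ is a Laplace transform, so it is log-convex. Thus $\omega(\sqrt v)$ is concave and vanishes at zero, which gives $\omega'(t)\le2\omega(t)/t$ for $t>0$. Moreover, $\mathbb E\,\omega_L(S)\le A+r/2$ by the definition of $A$. Combining these facts with (A.1), we obtain

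$$\omega_L(t)/t\le CA,\qquad\omega_L'(t)\le CA\qquad(t\ge1),\tag{B.3}$$

where derivatives are understood almost everywhere.

For $t\ge0$, put $y_t=A^{-2}(1+t)^{-1}$. Suppose that a random variable $T\ge0$ satisfies $|T-t|\le y_t(1+|\xi|)$. Then

$$(t-T)_+\le\sqrt{t|T-t|}\le A^{-1}\sqrt{1+|\xi|}.$$

Since $\omega_L(t)-\omega_L(T)\le1+CA(t-T)_+$ and $\mathbb E\sqrt{1+|\xi|}<\infty$, it follows that

$$\mathbb E\,\omega_L(T)\ge\omega_L(t)-C.\tag{B.4}$$

**Step 2: The optimal frequency.**

The function $\kappa(v)=\omega_L(\sqrt v)$ is continuous, concave, nondecreasing, and eventually equal to $L$, with $\kappa(0)=0$. Hence

$$\kappa(v)=\int\min\{v,\tau^2\}\,dm(\tau)$$

for a positive measure $m$ on $(0,\infty)$ with $\int\tau^2dm=L$. Define

$$\Gamma(v)=\frac4\pi\int(\tau^2-v)_+^{1/2}\,dm(\tau).$$

On $(0,\infty)$, this function is finite, continuous, nonincreasing, and eventually zero. It increases to $\Gamma(0)\le\infty$ as $v\downarrow0$.

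Using $S^2=1+\xi^2$ and the Cauchy density, we have, for $b>0$,

$$\frac d{db}\mathbb E\min\{b^2S^2,\rho^2\}=2b\,\mathbb E\big[S^2\mathbb 1_{\{bS<\rho\}}\big]=\frac4\pi(\rho^2-b^2)_+^{1/2}.$$

Taking $\rho^2=(\tau^2-t^2)_+$ and integrating gives

$$\mathbb E\,\kappa(t^2+b^2S^2)=\kappa(t^2)+\int_0^b\Gamma(t^2+y^2)\,dy.\tag{B.5}$$

Let $r'=r\{1-1/(2A)\}\ge3r/4$, and let $a\ge0$ be the smallest number with $\Gamma(a^2)\le r'$. If $a>0$, then $\Gamma(a^2)=r'$. By (B.5) with $t=0$, the point $a$ maximizes $\mathbb E\,\omega_L(bS)-r'b$. Therefore $0\le\Lambda_{r'}\le A-ra/4$, and

$$ra\le4A,\qquad\Lambda_{r'}\le\Lambda+(r-r')a\le\Lambda+2.\tag{B.6}$$

**Step 3: A potential with positive mass.**

For $z=x+iy$ with $y>0$, define

$$V(z)=r'y-\mathbb E\,\kappa\big(a^2+(x+y\xi)^2\big).$$

We claim that

$$V(z)=-\kappa(a^2)+\int_0^\infty\log|1-z^2/\lambda^2|\,d\nu(\lambda)\tag{B.7}$$

for a continuous, strictly increasing, unbounded function $\nu$ with $0\le\nu(\lambda)\le C_1r\lambda$, where $C_1$ is absolute.

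For $\rho>0$, let $\nu_\rho(0)=0$ and

$$\nu_\rho'(\lambda)=\frac{2\lambda}{\pi^2}\log\Big|\frac{\lambda+\rho}{\lambda-\rho}\Big|>0.$$

The function $\nu_1'$ is locally integrable and is bounded near zero and infinity. By scaling, $\nu_\rho(\lambda)$ is at most an absolute constant times $\rho\lambda$. We first show that

$$\frac{4\rho}\pi|y|-\mathbb E\min\{(x+y\xi)^2,\rho^2\}=\int_0^\infty\log|1-z^2/\lambda^2|\,d\nu_\rho(\lambda).\tag{B.8}$$

For $y>0$, the left side equals $\operatorname{Im}J(z)-\rho^2$, where

$$J(z)=\frac{4\rho z}\pi+\frac1\pi\int_{-\rho}^\rho\frac{\rho^2-\lambda^2}{\lambda-z}\,d\lambda,\qquad J'(z)=\frac{2z}\pi\log\frac{z+\rho}{z-\rho}.$$

As $y\downarrow0$, its $y$-derivative $\operatorname{Re}J'$ converges locally in $L^1$ to $\pi\nu_\rho'(|x|)$. Both sides of (B.8) are thus subharmonic in the plane, with the same distributional Laplacian, namely $2\pi\nu_\rho'(|x|)\,dx$ on the real axis. The right side minus the left is harmonic, even in $z$, and bounded above by a multiple of $1+|z|$. It is therefore constant, and it vanishes at zero. This proves (B.8).

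Write $\rho(\tau)=\sqrt{\tau^2-a^2}$ for $\tau>a$. Then

$$\kappa(a^2+x^2)=\kappa(a^2)+\int_{\tau>a}\min\{x^2,\rho(\tau)^2\}\,dm(\tau).$$

Integrate (B.8) against $m$ and use $\int_0^\infty\log|1-z^2/\lambda^2|\,d\lambda=\pi|y|$. This gives (B.7) with

$$\nu(\lambda)=\int_{\tau>a}\nu_{\rho(\tau)}(\lambda)\,dm(\tau)+\frac{r'-\Gamma(a^2)}\pi\lambda.$$

The bound on $\nu$ follows from $\frac4\pi\int_{\tau>a}\rho\,dm=\Gamma(a^2)\le r$. The interchange of integrals is valid because $\log(1+|z|^2/\lambda^2)$ is an integrable upper bound.

**Step 4: An entire function.**

Define $\lambda_k$ by $\nu(\lambda_k)=k$, so that $\lambda_k\ge k/(C_1r)$, and put

$$G(z)=e^{-\kappa(a^2)}\prod_{k\ge1}(1-z^2/\lambda_k^2).$$

Let $\psi_z(\lambda)=\log|1-z^2/\lambda^2|$. For $y>0$, integration by parts gives

$$\log|G(z)|-V(z)=\int_0^\infty(\nu-\lfloor\nu\rfloor)\,\psi_z'\,d\lambda.\tag{B.9}$$

If $|x|\le y$, then $\psi_z$ is decreasing. Otherwise it decreases to $\log(2|x|y/|z|^2)$ and then increases to zero. Bounding (B.9) by the positive variation of $\psi_z$, we get

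$$|G(x+iy)|\le(1+|x|/y)\,e^{V(x+iy)}.\tag{B.10}$$

Since the zeros of $G$ are real, $|G(x+iy)|$ is nondecreasing in $y\ge0$. Applying (B.10) at $z+i$ and using $V(x+iy)\le r'y$ shows that $G$ has exponential type at most $r'$.

If $a>0$, then $V(ia)=-\Lambda_{r'}$. At $z=ia$, the right side of (B.9) is at least

$$-\int_0^\infty\min\{1,C_1r\lambda\}\frac{2a^2}{\lambda(\lambda^2+a^2)}\,d\lambda\ge-2-\log\{1+(C_1ra)^2\}.$$

By (B.6), we conclude that

$$G(ia)\ge cA^{-2}e^{-\Lambda}.\tag{B.11}$$

This also holds if $a=0$, because then $G(0)=1$.

Set $F_0(z)=G(\sqrt{z^2-a^2})$. This function is entire, even, real on $\mathbb R$, and of exponential type at most $r'$. We bound it on two ranges.

- Let $0\le t<a$ and $b=\sqrt{a^2-t^2}$. Since $\Gamma(t^2+y^2)\ge r'$ for $0\le y\le b$, identity (B.5) gives $V(ib)\le-\kappa(t^2)$. By (B.10), $|F_0(t)|\le e^{-\omega_L(t)}$.
- Let $t\ge a$ and $x=\sqrt{t^2-a^2}$. Then $|F_0(t)|\le|G(x+iy_t)|$. Apply (B.10), and then (B.4) with $T=\sqrt{a^2+(x+y_t\xi)^2}$.

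Together, these give

$$|F_0(t)|\le CA^2(1+|t|)^2e^{-\omega_L(t)}\qquad(t\in\mathbb R).$$

To obtain decay, let $\varepsilon_0=(r-r')/4=r/(8A)$ and define

$$Q(z)=\Big(\frac{\sin\varepsilon_0z}{\varepsilon_0z}\Big)^2,\qquad F_1=F_0Q,\qquad F=F_1Q.$$

Both $F_1$ and $F$ have exponential type at most $r$. On the real line, $|Q|+|Q'|\le CA^2(1+|t|)^{-2}$, so $|F_1|\le CA^4e^{-\omega_L}$. By (F1) and (F2),

$$|F_1(x+iy)|\le CA^4\exp\{r|y|-\mathbb E\,\omega_L(x+y\xi)\}.$$

For $t\ge0$, inequality (B.4) bounds this by $CA^4e^{-\omega_L(t)}$ on the disc $|z-t|\le y_t$. Cauchy's estimate gives $|F_1'(t)|\le CA^6(1+t)e^{-\omega_L(t)}$. Also, Lemma B.1 gives $|F_1|\le CA^4e^{-\Lambda}$ on $\mathbb R$. Consequently,

$$|F(t)|+|F'(t)|\le\frac{CA^8e^{-\omega_L(t)}}{1+|t|},\qquad|F(t)|\le\frac{CA^6e^{-\Lambda}}{(1+|t|)^2}.\tag{B.12}$$

**Step 5: The decomposition.**

By (F2), $F=\hat g$ for a real function $g$ supported in $I$. From (B.11) and (B.12),

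$$\int g=F(0)\ge cA^{-2}e^{-\Lambda},\qquad\|g\|_1\le\sqrt{2r}\,\|g\|_2\le CA^6e^{-\Lambda}.$$

Define $q$ and $s$ by

$$\hat q=Fe^{\omega_L},\qquad\hat s=F\,(1-e^{\omega_L-\omega}).$$

These transforms are real and even, and $\hat g=\hat q\hat\mu+\hat s$.

Since $\omega_L=\omega$ on $[-2,2]$, we can write

$$\hat q=F\,\hat v_1/\hat\mu+Fe^{\omega_L}(1-\hat v_1).$$

By (F4), the inverse transform of the first term has $L^1$-norm at most $C\|g\|_1$. The second term vanishes on $[-1,1]$. By (B.3) and (B.12), it and its derivative are bounded by $CA^9/(1+|t|)$. Thus (F3) gives $\|q\|_1\le CA^9$.

The function $\hat s$ is locally Lipschitz and vanishes where $\omega\le L$. At any $t>0$ with $\omega(t)>L$, we have $t>2$ and

$$\omega'e^{L-\omega}\le\frac{2\omega e^{L-\omega}}t\le\frac{2L}t\le CA,$$

by $L\ge1$ and (B.3). Hence $|\hat s|+|\hat s'|\le CA^9e^{-L}/(1+|t|)$, and (F3) gives $\int(1+u^2)s^2\le CA^{18}e^{-2L}$. Dividing $g,q,s$ by a sufficiently large multiple of $A^9$ proves Lemma B.2. ∎

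**Part 2: Proof of (6) and (7).**

Take $g,q,s$ from Lemma B.2. For $\varepsilon\in(0,1/2]$, set

$$H=\|g\|_1,\qquad\delta=\min\{1,\varepsilon(1-\alpha)H/\alpha\},\qquad\gamma=\alpha\delta/H\le\varepsilon(1-\alpha).$$

For $\theta\in\{-1,+1\}^d$, define $P_\theta$ as follows. The variable $Z$ is uniform on the shattered points $z_1,\dots,z_d$. Given $Z=z_j$, the pair $(U,Y)$ has density $\{|g(u)|+y\theta_j\delta g(u)\}/(2H)$.

The adversary draws its triples independently, again with $Z$ uniform. Given $Z=z_j$, its location and label have density

$$\frac12\Big\{p_0(u)-y\theta_j\frac{\gamma\,q(u)}{1-\alpha}\Big\},\qquad p_0(u)=\frac{|q(u)|}{2\|q\|_1}+\frac1{2\pi(1+u^2)}.$$

This is nonnegative because $0<\|q\|_1\le1$ and $\gamma\le(1-\alpha)/2$.

Given $Z=z_j$, an observed example then has density $\frac12\{p(u)+y\theta_j\gamma s(u)\}$, where

$$p=\alpha|g|/H+(1-\alpha)\,p_0*\mu\ge\frac{c(1-\alpha)}{1+u^2}.$$

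By (F5) and $N/d=e^{2L}$, reversing one $\theta_j$ changes the law of the pool in total variation by at most

$$\Big(\frac{2N\gamma^2}d\int\frac{s^2}p\Big)^{1/2}\le C_2\varepsilon,$$

where $C_2\ge1$ depends only on $\mu$ and $r$.

For a $\pm1$-valued classifier, the risk under $P_\theta$ is

$$R_\theta(f)=\frac12-\frac\delta{2dH}\sum_{j=1}^d\theta_j\int f(u,z_j)g(u)\,du.$$

Each integral is bounded by $H$ in absolute value. Pair each $\theta$ with the vector obtained by reversing $\theta_j$, and average over $\theta$. Every rule then has average risk at least $\frac12-\frac12C_2\varepsilon\delta$.

Since $\mathcal F$ shatters the segments, $\inf_{\mathcal F}R_\theta\le\frac12-\frac\delta{2H}\int g$. Choose $\varepsilon=(\int g)/(2C_2H)\ge cA^{-8}$. The average excess risk is at least

$$\frac\delta{4H}\int g=\frac14\min\Big\{\frac{\int g}H,\ \frac{\varepsilon(1-\alpha)}\alpha\int g\Big\}\ge cA^{-19}\min\Big\{1,\frac{1-\alpha}\alpha e^{-\Lambda}\Big\}.$$

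This proves (6).

For (7), let $\mathcal F'$ consist of the classifiers $f_\theta(u,z_j)=\theta_j\operatorname{sign}g(u)$, extended by $+1$ for other values of $z$. Then $R_\theta(f_\theta)=(1-\delta)/2$. With $\varepsilon=1/(2C_2)$, the average excess risk is at least $\delta/4$. Finally, $H\ge\int g\ge cA^{-11}e^{-\Lambda}$. ∎

### B.4 PROOF OF COROLLARY 2

The density of $S$ is $2/(\pi t\sqrt{t^2-1})\ge2/(\pi t^2)$ on $(1,\infty)$. Under (8), monotone convergence gives $\Lambda\ge\mathbb E\,\omega_L(S)-r\to\infty$. Hence $\eta\to0$, and Theorem 1 gives consistency both for fixed $\alpha$ and for $\alpha_N=\sqrt\eta$.

If the integral is finite, then $\omega(t)=o(t)$ by monotonicity, and

$$\mathbb E\,\omega(bS)\le\omega(2b)+Cb\int_{2b}^\infty\frac{\omega(t)}{t^2}\,dt=o(b)\qquad(b\to\infty).$$

Thus $A$, and with it $\Lambda$, is bounded uniformly in $L$. Apply (6) with $d=1$. ∎

### B.5 PROOFS OF PROPOSITIONS 1 AND 2

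**Proposition 1.** We have $|\mathsf P_j|\le1$ on $[-1,1]$ and $|\mathsf P_j|\le6^j$ on $[-3,-1]$. The weights (9) are therefore bounded by $K=M^26^M=N^{o(1)}$. By orthogonality, every polynomial $p$ of degree less than $M$ satisfies

$$p(x)+\frac1{2r_N}\int w(x,u)p(u)\,du=0.$$

Fourier inversion gives $\|\phi_\sigma^{(M)}\|_\infty\le\sigma^{-M-1}M^{M/2}$. For every $a$, the Taylor polynomial of degree $M-1$ of $\phi_\sigma(\cdot-a)$ at $r_N$ therefore has error at most

$$\sigma^{-1}\Big(\frac{2er_N}{\sigma\sqrt M}\Big)^M=N^{-5/4+o(1)}$$

on $[-r_N,3r_N]$. Hence (3) holds, on $[-r_N,r_N]$, with $\beta=2r_N(1+K)N^{-5/4+o(1)}=N^{-5/4+o(1)}$. Once $r_N\ge r$, the result follows from (5). ∎

**Proposition 2.** Fix an integer $k>1/\varepsilon$, and let $g$ be $\mathsf P_k\mathbb 1_{[-1,1]}$ normalized so that $\|g\|_1=1$. For $\theta=\pm1$, let $U$ have density $|g|$ and let $Y=\theta\operatorname{sign}g(U)$. Put $\sigma=N^\varepsilon$.

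Since $g$ is orthogonal to polynomials of degree less than $k$, Taylor's formula gives

$$\|g*\phi_\sigma\|_1\le\|\phi_\sigma^{(k)}\|_1/k!=O(\sigma^{-k})=o(1/N).$$

Replacing all corrupted labels by fair coin flips thus changes the law of the pool by $o(1)$ in total variation. After this replacement, an example has density $\frac12(p+y\theta\alpha g)$, where $p\ge c/\sigma$ on $[-1,1]$ for large $N$. By (F5), the two pools are within $C(N\alpha^2\sigma)^{1/2}=o(1)$ in total variation. The two risks of any fixed classifier sum to one, so every rule has average risk at least $1/2-o(1)$. ∎

## C EXAMPLES OF INPUT NOISE MODELS

**(1) Gaussian noise.** Let $T=\sqrt{2L}/\sigma$ and $\Psi(b)=\mathbb E\,\omega_L(bS)$. Then $\Psi(b)=L$ for $b\ge T$, and (B.5) gives $\Psi'(b)=(2\sigma^2/\pi)\sqrt{T^2-b^2}$ on $(0,T)$. Thus

$$\Lambda=L-rT+\sup_{0\le b\le T}\int_b^T\{r-\Psi'(y)\}\,dy.$$

The integrand is at most $r$, and it is positive only where $T-y\le\pi^2r^2/(4\sigma^4T)$. Hence $\Lambda=L-(r/\sigma)\sqrt{2L}+o(1)$.

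**(2) Exponentially decaying characteristic functions.** Suppose that $\omega(t)/t\to\sigma\in(0,\infty)$. At unit scale, $\sigma$ equals $1$ for the Cauchy law, $\sqrt k$ for the Student law with $k$ degrees of freedom, and $\pi$ for the logistic law.

First let $\omega(t)=\sigma t$. It suffices to consider $b\le L/\sigma$. Writing $\sigma b/L=\sin\vartheta$, we have

$$\frac{\mathbb E\,\omega_L(bS)-rb}L=\frac{2\vartheta}\pi+\Big(\frac2\pi\log\cot\frac\vartheta2-\frac r\sigma\Big)\sin\vartheta.$$

The derivative in $\vartheta$ is the expression in parentheses times $\cos\vartheta$. The maximum occurs where that expression vanishes, so

$$\Lambda/L=\frac4\pi\arctan e^{-\pi r/(2\sigma)}.$$

In general, $(\sigma-\varepsilon)t-C_\varepsilon\le\omega(t)\le(\sigma+\varepsilon)t+C_\varepsilon$ for every $\varepsilon>0$, so $\Lambda/L$ converges to the same value. The entry in Table 1 follows from $\arctan x+\arctan(1/x)=\pi/2$.

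**(3) Stable and Laplace noise.** If $\omega(t)=t^k$ with $k>1$, choosing $b=L^{1/k}$ in (2) gives $L-rL^{1/k}\le\Lambda\le L$. For $k<1$, and for the Laplace law with $\omega(t)=\log(1+t^2)$, the integral in (8) is finite. By Appendix B.4, $\Lambda$ is then bounded.
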